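# The storage cost of preconditioning alternating variable minimization methods for quadratic programming problems with equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the order of storage that a preconditioner needs to improve the worst-case convergence factor of alternating variable minimization. The problems are two-block strictly convex quadratic programs with $p$ equality constraints, whose two Schur complements have spectra in a common interval with fixed endpoint ratio $\kappa\ge2$. Without preconditioning, the Peaceman–Rachford method attains the factor $q^2$ per sweep, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We prove that, as $p\to\infty$, any fixed smaller factor costs $\Theta(p^2)$ bits, for every number of sweeps up to a constant fraction of $p$. The preconditioner may be computed from all matrices with unlimited effort. The iteration may be nonlinear and randomized, works in exact arithmetic, and may choose a new dense weighting matrix for each subproblem. Under corresponding restrictions, no preconditioner of $o(p^2)$ bits improves the factor $q$ for general symmetric positive definite linear systems accessed through matrix–vector products.

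**Keywords** Equality-constraint quadratic programming problem · Alternating direction method · Preconditioning · Convergence factor · Lower bound

**Mathematics Subject Classification** 65F08 · 65F10 · 65K05 · 68Q17 · 90C20

## 1 Introduction

Throughout, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, $\|\cdot\|$ is the Euclidean vector norm or the spectral matrix norm, and $\log$ is the natural logarithm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We study the problem

$$
\begin{cases}\min & \frac12x^TFx+\frac12y^TGy,\\ \text{s.t.}& Ax+By=b,\end{cases}\tag{1.1}
$$

where $F\in\mathbb R^{n\times n}$ and $G\in\mathbb R^{m\times m}$ are symmetric positive definite, $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$ and $b\in\mathbb R^p$. Linear terms in the objective can be absorbed into $b$ by translating $x$ and $y$.

Bai and Tao [4] proposed the following *preconditioned alternating variable minimization with multiplier* (PAVMM) method.

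**Method 1.1** (*PAVMM method for the problem* (1.1)) Choose a symmetric positive definite weighting matrix $W$, a nonsingular preconditioning matrix $Q$ and parameters $\alpha,\beta>0$. From $y^{(0)}$ and $z^{(0)}$, compute

$$
\begin{cases}
(F+\beta A^TW^{-1}A)x^{(k+1)}=A^TW^{-1}[\beta(b-By^{(k)})+z^{(k)}],\\
(G+\beta B^TW^{-1}B)y^{(k+1)}=B^TW^{-1}[\beta(b-Ax^{(k+1)})+z^{(k)}],\\
z^{(k+1)}=z^{(k)}-\alpha Q^{-1}W^{-1}(Ax^{(k+1)}+By^{(k+1)}-b).
\end{cases}\tag{1.2}
$$

The choice $W=Q=I$, $\alpha=\beta$ gives the alternating direction method of multipliers. The matrices $W$ and $Q$ were introduced to accelerate it, and [4] expresses the resulting convergence factor through a quadratic eigenvalue problem. Parameter and metric selection are also treated in [8,9]. For large $p$, one wants $W$ and $Q$ to be cheap to store, for example diagonal, sparse, hierarchical, or low-rank modifications of the identity. We ask how much acceleration such matrices can guarantee.

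Known lower bounds do not answer this question. Zhang and White [15] give a hard example for the alternating direction method accelerated by GMRES. Woodworth and Srebro [14] treat general algorithms whose proximal subproblems have scalar weights. Arjevani and Shamir [2] allow diagonal shifts of the local Hessians under a linear span assumption. They also prove, without that assumption, that a single round of communication requires $\Omega(p^2)$ bits for nontrivial accuracy.

For matrix–vector products, the deterministic theory is classical [11], and randomized algorithms are treated in [5,6,13]. Dereziński, Epperly and Meyer [6] show that essentially $\frac14\sqrt\kappa\log(1/\varepsilon)$ products are needed for positive definite systems. Shamir [13] obtains the order $\sqrt\kappa\log(1/\varepsilon)$ in a dimension quadratic in the number of products. None of these iteration bounds allows an arbitrary preconditioner computed beforehand from the matrices, or arbitrary dense weights in the subproblems.

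In this paper we allow both. Suppose that the spectra of $AF^{-1}A^T$ and $BG^{-1}B^T$ lie in a common interval with endpoint ratio $\kappa\ge2$, and put

$$
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

We prove that, for $0<\delta\le1$ and large $p$, a preconditioner of at most $c\delta^4p^2/\log\kappa$ bits cannot guarantee a relative error in the multiplier below $(qe^{-\delta})^{2k}$ after $k\le c\delta^2p/\log\kappa$ sweeps. Here $c$ is an absolute constant. The unpreconditioned Peaceman–Rachford method attains $q^{2k}$ in a natural norm, and $O(p^2)$ bits suffice for any fixed factor. Thus, for fixed $\kappa$, the first improvement of the worst-case factor already costs the order of storage of a dense matrix. We obtain the corresponding result for a single positive definite system as well.

The proof has three ingredients. A weighted solve changes the conditional distribution of a random matrix only by fixing a two-dimensional invariant subspace and multiplying the density by a determinant. A dual certificate for the error deteriorates by little more than a factor $q$ per change of block. Finally, restarting makes the probability of faster convergence exponentially small in $p^2$, so that all preconditioners can be excluded at once.

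## 2 The weighted alternating methods

Define

$$
S_1=AF^{-1}A^T,\qquad S_2=BG^{-1}B^T,\qquad S=S_1+S_2.
$$

After scaling the objective, our assumption reads

$$
\kappa^{-1/2}I\preceq S_i\preceq\kappa^{1/2}I,\qquad i=1,2.\tag{2.1}
$$

The solution of (1.1) is $x_*=F^{-1}A^Tz_*$, $y_*=G^{-1}B^Tz_*$, with the multiplier $z_*=S^{-1}b$.

In the first line of (1.2), put $H=W/\beta$, $r=b-By^{(k)}+z^{(k)}/\beta$ and $u=H^{-1}(r-Ax^{(k+1)})$. Then $Fx^{(k+1)}=A^Tu$, so

$$
u=(S_1+H)^{-1}r\quad\text{and}\quad Ax^{(k+1)}=r-Hu.
$$

The second line has the same form. Accordingly, a *solve with block $i$* means the exact evaluation of either

$$
(S_i+H)^{-1}r\qquad\text{or}\qquad S_ir,\tag{2.2}
$$

for a chosen vector $r$ and a chosen symmetric matrix $H\succeq0$.

**Method 2.1** (*General weighted alternating method*) Given $b$, perform $N$ solves, with the blocks in a prescribed order. The data of each solve are arbitrary Borel functions of $b$, the previous answers and an independent random seed. Return an approximation $\widehat z$ to $z_*$ that is also such a function.

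A maximal run of consecutive solves with one block is a *turn*. A *$k$-sweep method* performs $2k$ solves in the order $1,2,\ldots,1,2$.

We call $|z|=\|Xz\|$ an *admissible norm* if $\|X\|\,\|X^{-1}\|\le\kappa$. The matrix $X$ may depend on $S_1$ and $S_2$. Examples are $X=I$, $S^{1/2}$, $S$ and $I+S_2$. For given matrices and a method $\mathscr M$, let $\operatorname{err}(\mathscr M)$ be the infimum of all $\varepsilon$ such that, for every $b\ne0$,

$$
|\widehat z-z_*|\le\varepsilon|z_*|\quad\text{with probability at least }1/2.
$$

A *method with an $s$-bit preconditioner* is a family $\{\mathscr M_\sigma:\sigma\in\{0,1\}^s\}$ of methods. Its error is

$$
\min_\sigma\operatorname{err}(\mathscr M_\sigma).
$$

Thus the best string $\sigma$ for the given matrices is supplied free of charge, and it is then used for all right-hand sides.

Method 1.1, started from zero and with output $W^{-1}z^{(k)}$, belongs to this class whenever $W,Q,\alpha,\beta$ can be decoded from $\sigma$. So do its Krylov and Anderson accelerations, and variants that update $W$ and $Q$ from the iterates. A format with $o(p^2/\log p)$ stored numbers and indices of $O(\log p)$ bits each has $s=o(p^2)$.

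Our benchmark is the following classical method [10,12].

**Method 2.2** (*Peaceman–Rachford method*) Set $\xi^{(0)}=b$. For $k=1,2,\ldots$, compute

$$
\begin{aligned}
u^{(k)}&=(S_1+I)^{-1}\xi^{(k-1)},&\eta^{(k)}&=2u^{(k)}-\xi^{(k-1)}+b,\\
z^{(k)}&=(S_2+I)^{-1}\eta^{(k)},&\xi^{(k)}&=2z^{(k)}-\eta^{(k)}+b.
\end{aligned}
$$

The matrices $C_i=(I-S_i)(I+S_i)^{-1}$ satisfy $\|C_i\|\le q$. The vectors $\xi_*=(I+S_1)z_*$ and $\eta_*=(I+S_2)z_*$ satisfy

$$
\eta_*=C_1\xi_*+b,\qquad \xi_*=C_2\eta_*+b.\tag{2.3}
$$

Subtracting these equations from the iteration gives

$$
(I+S_2)(z^{(k)}-z_*)=-(C_1C_2)^k(I+S_2)z_*.\tag{2.4}
$$

Hence $k$ sweeps of Method 2.2 have error at most $q^{2k}$ in the norm with $X=I+S_2$.

## 3 Preliminaries

A *reflection* is a symmetric matrix $R$ with $R^2=I$. Put

$$
S(R)=(I-qR)(I+qR)^{-1}.
$$

This matrix is a nonconstant affine function of $R$, with eigenvalues in $\{\kappa^{-1/2},\kappa^{1/2}\}$. Our hard problems are

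$$
A=B=I,\qquad F=S(R_1)^{-1},\qquad G=S(R_2)^{-1}.\tag{3.1}
$$

They satisfy (2.1), with $S_i=S(R_i)$ and $C_i=qR_i$. Since $S_i+S_i^{-1}=(\kappa^{1/2}+\kappa^{-1/2})I$, a product with $S_i$, $F$ or $G$ is equivalent to a solve with $H=0$. We therefore need only consider the first operation in (2.2).

A *state* consists of a subspace $\mathscr K\subset\mathbb R^p$ of even codimension $2\nu$ and a reflection of $\mathscr K$. Its *fibre* is the set of all reflections of $\mathbb R^p$ that extend the given one and have trace zero on $\mathscr K^\perp$. The orthogonal group of $\mathscr K^\perp$ acts transitively on the fibre by conjugation. We denote the invariant probability measure by $\mu$.

Let $R$ lie in the fibre. A vector $a$ is *regular* for $R$ if its component $a'$ in $\mathscr K^\perp$ is nonzero and is not an eigenvector of $R$. In that case, normalizing $(I\pm R)a'$ gives orthonormal eigenvectors $a_\pm$. *Exposing $a$* means passing to the state given by the restriction of $R$ to

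$$
\mathscr K+\operatorname{span}\{a,Ra\}=\mathscr K\oplus\operatorname{span}\{a_+,a_-\}.
$$

The new fibre consists of those $R'$ in the old fibre with $R'a=Ra$. We write $\mu'$ for its invariant measure. Exposing a vector of $\mathscr K$ changes nothing.

If $a\notin\mathscr K$ is fixed and $R$ has law $\mu$, then $a$ is almost surely regular, and

$$
\text{the conditional law of }R\text{ given }Ra\text{ is }\mu'.\tag{3.2}
$$

Indeed, $\mu$ is invariant under the orthogonal maps fixing $\mathscr K$ pointwise and fixing $a$, and those that also fix $Ra$ act transitively on the new fibre. Invariance statements of this kind underlie the lower bounds in [5,6].

In a weighted solve the exposed vector depends on $R$, so (3.2) does not apply. The next lemma gives the correction. Its proof uses the change of variables behind the Kac–Rice formula [3].

**Lemma 3.1** *Let $R$ have a density proportional to a positive continuous function $\omega$ with respect to $\mu$. Fix $H\succeq0$ and $r$, and put*

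$$
u=(S(R)+H)^{-1}r,\qquad J(R)=\det(S(R)+H).
$$

*Then either $u$ is a constant vector of $\mathscr K$, or $u$ is almost surely regular and the conditional law of $R$ given $u$ is proportional to $\omega J\mu'$, where $\mu'$ is obtained by exposing $u$.*

*Proof* The subspace $\mathscr L=(S(R)+H)\mathscr K$ is the same for all $R$ in the fibre. If $r\in\mathscr L$, the first alternative holds.

Let $r\notin\mathscr L$. Then the component $u'$ of $u$ in $\mathscr K^\perp$ is nonzero. Let $R_\pm$ extend $R|_{\mathscr K}$ by $\pm I$ on $\mathscr K^\perp$. If $Ru'=\pm u'$, then $u=(S(R_\pm)+H)^{-1}r$, which is one of two fixed vectors. A fixed nonzero vector of $\mathscr K^\perp$ is an eigenvector with probability zero. Hence $u$ is almost surely regular. Moreover, $u$ determines $S(R)u=r-Hu$, and therefore determines $Ru$ and the new state.

We now let $r$ vary and write $u(R,r)$. For bounded continuous $g(R,a)$, let $\overline g(R,a)$ be the average of $g(\cdot,a)$ over the fibre obtained by exposing $a$. Set $\overline g=0$ if $a$ is not regular. For continuous compactly supported $\chi$, the substitution $r=(S(R)+H)a$ gives

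$$
\iint\chi(r)\,\frac{g(R,u(R,r))}{J(R)}\,d\mu\,dr
=\iint\chi\big((S(R)+H)a\big)\,g(R,a)\,d\mu\,da .
$$

For fixed $a$, the factor involving $\chi$ depends on $R$ only through $Ra$. By (3.2), we may replace $g$ by $\overline g$ on the right. Reversing the substitution yields

$$
\int\frac{g(R,u(R,r))}{J(R)}\,d\mu=\int\frac{\overline g(R,u(R,r))}{J(R)}\,d\mu\tag{3.3}
$$

for almost every $r$.

The function $\overline g(R,\cdot)$ is continuous at each regular vector, because $a_\pm$ depend continuously on $a$ there. By the almost sure regularity proved above and dominated convergence, both sides of (3.3) are continuous at every $r\notin\mathscr L$. So (3.3) holds for all such $r$.

This says that, under the probability measure proportional to $J^{-1}\mu$, the conditional law of $R$ given $u$ is $\mu'$. Multiplying the density by $\omega J$ proves the lemma. □

A product of many determinants can vary greatly over a fibre. Its effect on a single vector $Ra$ is much smaller, and this gives the following estimate.

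**Lemma 3.2** *Let $R$ have law proportional to $\omega\mu$, where $\omega$ is a product of at most $N$ factors $\det(S(R)+H_j)$ with fixed $H_j\succeq0$. Let $P$ be the orthogonal projector onto a fixed subspace $\mathscr A\subset\mathscr K^\perp$ of dimension $d\le\nu/4$, and put $\theta=\|PRP\|$. Then $\theta<1$ almost surely, and*

$$
\mathbb E\,(1-\theta^2)^{-\nu/16}\le3\,\kappa^{2N}5^d.
$$

*Proof* We may assume $d\ge1$. Fix a unit vector $a\in\mathscr A$. Under $\mu$, the number $\langle a,Ra\rangle$ is distributed as $(U-V)/(U+V)$, where $U$ and $V$ are independent chi-square variables with $\nu$ degrees of freedom. For $0<t<1$ and $\lambda=t/(2(1-t^2))$,

$$
\mathbb E\,e^{\lambda((1-t)U-(1+t)V)}=(1-t^2)^{\nu/2}.
$$

Markov's inequality and symmetry give

$$
\mu\{|\langle a,Ra\rangle|\ge t\}\le2(1-t^2)^{\nu/2}.\tag{3.4}
$$

Consider two possible outcomes of exposing $a$, with measures $\mu'$ and $\mu''$. A product $O$ of at most two Householder transformations of $\mathscr K^\perp$ maps the first pair $(a_+,a_-)$ to the second. Conjugation by $O$ then maps $\mu'$ to $\mu''$. The matrix $S(ORO^T)-S(R)$ has rank at most four, and

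$$
S(ORO^T)+H_j\preceq\kappa\,(S(R)+H_j).
$$

So conjugation increases each determinant by a factor of at most $\kappa^4$. It follows that $\int\omega\,d\mu''\le\kappa^{4N}\int\omega\,d\mu'$. Averaging over the first outcome gives

$$
\int\omega\,d\mu''\le\kappa^{4N}\int\omega\,d\mu .
$$

Thus the law of $Ra$ has density at most $\kappa^{4N}$ with respect to its law under $\mu$, and (3.4) holds for $R$ with this additional factor.

For $0<\tau<1$, take a $(\tau/8)$-net of the unit sphere of $\mathscr A$ with at most $(17/\tau)^d$ points. Some point $a$ of the net satisfies $|\langle a,Ra\rangle|\ge(1-\tau/4)\theta$. If $1-\theta^2\le\tau^2$, then

$$
\langle a,Ra\rangle^2\ge(1-\tau/4)^2(1-\tau^2)\ge1-\tau .
$$

With $Z=2\kappa^{4N}17^d$, a union bound gives

$$
\mathbb P\{1-\theta^2\le\tau^2\}\le Z\tau^{\nu/2-d}\le Z\tau^{\nu/4}.
$$

Hence $\theta<1$ almost surely, and $\mathbb P\{(1-\theta^2)^{-\nu/16}\ge x\}\le\min\{1,Zx^{-2}\}$ for $x>0$. Integration bounds the expectation by $2\sqrt Z\le3\kappa^{2N}5^d$. □

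The remaining two lemmas are deterministic. Let $\mathscr K_i$ be an invariant subspace of $R_i$, and let $D_i$ be the orthogonal projector onto $\mathscr K_i^\perp$. A pair $(v,w)$ is a *certificate* if

$$
\langle v+w,b\rangle=1,\qquad w-qR_1v\perp\mathscr K_1,\qquad v-qR_2w\perp\mathscr K_2.\tag{3.5}
$$

Its *cost* is

$$
\sum_{i=1}^2\big(\|D_iv\|^2+\|D_iw\|^2\big).
$$

Both (3.5) and the cost depend on $R_i$ only through its restriction to $\mathscr K_i$. If certificates exist, the least cost $\Gamma$ is attained, since it is the infimum of a nonnegative quadratic function on an affine space. The minimizer of least Euclidean norm is called the *optimal certificate*. It is a Borel function of $b$ and the two states.

**Lemma 3.3** *If certificates exist, then $\Gamma>0$, and every $\widehat z\in\mathscr K_1\cap\mathscr K_2$ satisfies*

$$
\|\widehat z-z_*\|\ge\frac1{2(1+\sqrt\kappa)\sqrt\Gamma}.
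$$

*Proof* Let $(v,w)$ be optimal. Take the inner products of the two equations in (2.3) with $v$ and $w$, respectively, and add them. This gives

$$
1=\langle w-qR_1v,(I+S_1)z_*\rangle+\langle v-qR_2w,(I+S_2)z_*\rangle .
$$

Since $(I+S_i)\widehat z\in\mathscr K_i$, we may replace $z_*$ by $z_*-\widehat z$. As $D_i$ commutes with $R_i$, condition (3.5) also gives

$$
\|w-qR_1v\|+\|v-qR_2w\|\le\sum_{i=1}^2(\|D_iv\|+\|D_iw\|)\le2\sqrt\Gamma .
$$

Both assertions follow from $\|I+S_i\|\le1+\sqrt\kappa$. □

**Lemma 3.4** *Let $(v,w)$ be the optimal certificate. Let $P$ be the orthogonal projector onto*

$$
\mathscr A=D_1\big(\mathscr K_2+\operatorname{span}\{b,v,w\}\big),
$$

*and suppose that $\theta=\|PR_1P\|<1$. Let $\mathscr K_1'$ be any invariant subspace of $R_1$ containing $\mathscr K_1$, $v$ and $w$. Then certificates exist for $(\mathscr K_1',\mathscr K_2)$, and their least cost satisfies*

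$$
\Gamma'\le\frac{1+4\theta^2}{q^2(1-\theta)^2}\,\Gamma .
$$

*The same holds with the blocks interchanged.*

*Proof* Write $R=R_1$, and let $M$ be the restriction of $PRP$ to $\mathscr A$. The vectors $v_0=D_1v$ and $w_0=D_1w$ lie in $\mathscr A$. Put $\gamma=\|v_0\|^2+\|w_0\|^2$. Since $\|M\|=\theta<1$, there are $a,a'\in\mathscr A$ with

$$
a+Ma'=v_0,\qquad Ma+a'=w_0/q,
$$

and they satisfy

$$
\Lambda:=\|a\|^2+\|a'\|^2\le\frac{\gamma}{q^2(1-\theta)^2}.\tag{3.6}
$$

Define

$$
v'=v+(I-P)Ra',\qquad w'=w+q(I-P)Ra .
$$

Both increments are orthogonal to $\mathscr K_1+\mathscr A$, and hence to $\mathscr K_2$, $b$, $v$ and $w$. So $(v',w')$ satisfies the first and third conditions in (3.5), and

$$
\|D_2v'\|^2+\|D_2w'\|^2\le\Gamma-\gamma+\Lambda .\tag{3.7}
$$

Next, $D_1v'=a+Ra'$ and $D_1w'=q(Ra+a')=qRD_1v'$. The components in $\mathscr K_1$ are unchanged, so (3.5) implies $w'=qRv'$. Thus the second condition in (3.5) holds for $\mathscr K_1'$, however large this subspace is.

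Let $D_1'$ be the orthogonal projector onto $(\mathscr K_1')^\perp$. We have

$$
D_1v'=v_0+Rw_0/q-Ma'-RMa,
$$

and the first two terms lie in $\mathscr K_1'$. Hence $\|D_1'v'\|\le\theta(\|a\|+\|a'\|)$. Also $\|D_1'w'\|=q\|D_1'v'\|$, so

$$
\|D_1'v'\|^2+\|D_1'w'\|^2\le4\theta^2\Lambda .
$$

Adding this to (3.7) and using (3.6) proves the bound. The statement for the other block follows by symmetry. □

## 4 The optimal convergence factor

Let $R_1$ and $R_2$ be independent and uniformly distributed on the fibre of an initial state. For even $p$, this state has $\mathscr K=\{0\}$. For odd $p$, it has $\mathscr K=\operatorname{span}\{e_p\}$ and $Re_p=e_p$, where $e_j$ is the $j$th coordinate vector. We call (3.1) with these reflections the *random problem*.

We first treat one method and one right-hand side.

**Theorem 4.1** *Let $\kappa\ge2$ and $0<\delta\le1$. Apply Method 2.1, with $N\ge1$ solves in $T$ turns, to the random problem with $b=e_1$. Assume that*

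$$
N\log\kappa\le\delta^2p/50000.\tag{4.1}
$$

*Then, with probability at least $1-\exp(-\delta^2pT/1024)$,*

$$
\|\widehat z-z_*\|\ge\kappa^{-10}(qe^{-\delta})^T\|z_*\|.\tag{4.2}
$$

*Proof* By conditioning on the seed, we may assume that the method is deterministic. We keep one state for each block and update it as follows.

(i) At the start of a turn, expose both vectors of the current optimal certificate in the active block.

(ii) After each solve, expose its answer in the active block.

(iii) After the method stops, add one turn for each block. In it, perform (i) and then expose $\widehat z$.

The exposures in (i) and (iii) serve only the analysis and are not shown to the method. Let $\mathscr F_t$ be generated by all exposed vectors and their images under the active reflection up to the end of turn $t$.

Every operation concerns one block, and its data are determined by the preceding history. By induction, (3.2) and Lemma 3.1 show that $R_1$ and $R_2$ are conditionally independent given this history. Each has a conditional law proportional to $\omega\mu$ on its current fibre, with $\omega$ as in Lemma 3.2.

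Each block has at most $N+1$ turns. Therefore, at all times,

$$
\dim\mathscr K_i\le1+2N+4(N+1)+2=6N+7 .
$$

The subspace $\mathscr A$ of Lemma 3.4 thus has dimension $d\le6N+10\le16N$. By (4.1), we always have $\nu\ge p/4$ and $d\le\nu/4$.

Let $\Gamma_t$ be the least cost after turn $t$. The certificate $v=w=e_1/2$ shows that $\Gamma_0\le1$. Let $\theta_t$ be the number in Lemma 3.4 for the active block at the start of turn $t$. Its subspace $\mathscr A$ is $\mathscr F_{t-1}$-measurable, so Lemma 3.2 applies conditionally. In particular, $\theta_t<1$ almost surely, and certificates continue to exist. Define

$$
\ell_t=-\log(1-\theta_t^2),\qquad Y_t=\log\Big(q\sqrt{\Gamma_t/\Gamma_{t-1}}\Big)-\frac\delta2 .
$$

We have $\theta_t^2\le\ell_t$ and $\theta_t\le\delta/2+\ell_t/(2\delta)$. Hence Lemma 3.4 gives

$$
Y_t\le\tfrac12\log(1+4\theta_t^2)+\log(1+\theta_t)+\ell_t-\frac\delta2\le\frac{4\ell_t}{\delta}.
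$$

By Lemma 3.2, $\kappa\ge2$ and (4.1),

$$
\mathbb E\big[e^{\delta pY_t/256}\mid\mathscr F_{t-1}\big]
\le\mathbb E\big[e^{p\ell_t/64}\mid\mathscr F_{t-1}\big]
\le3\kappa^{2N}5^{16N}\le\kappa^{41N}\le e^{\delta^2p/1024}.
$$

Although $\ell_t$ need not be $\mathscr F_t$-measurable, $Y_t$ is, because $\Gamma_t$ depends only on the states. We may therefore iterate the conditional bound for $Y_t$. Markov's inequality yields

$$
\mathbb P\Big\{\sum_{t=1}^{T+2}Y_t>\frac{\delta(T+2)}2\Big\}\le\exp\Big(-\frac{\delta^2p(T+2)}{1024}\Big).
$$

Outside this event, $\sqrt{\Gamma_{T+2}}\le(qe^{-\delta})^{-(T+2)}$. At the end, $\widehat z\in\mathscr K_1\cap\mathscr K_2$. Since $\|z_*\|\le\sqrt\kappa/2$, Lemma 3.3 gives

$$
\frac{\|\widehat z-z_*\|}{\|z_*\|}\ge\frac{(qe^{-\delta})^{T+2}}{2\kappa}.
$$

Finally, $(qe^{-\delta})^2\ge(3-2\sqrt2)^2e^{-2}>2^{-8}$ and $\kappa\ge2$. This proves (4.2). □

We now come to the main theorem. Removing auxiliary information by a union bound, after repetition has made the success probability very small, is a known device in complexity theory; see, e.g., [1]. Here the repetition is iterative refinement, which reuses the same preconditioner.

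**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$, $0<\delta\le1$ and*

$$
p\ge\frac{\log^2\kappa}{c\,\delta^3},\qquad 1\le k\le\frac{c\,\delta^2p}{\log\kappa},\qquad s\le\frac{c\,\delta^4p^2}{\log\kappa}.\tag{4.3}
$$

*For every $k$-sweep method $\{\mathscr M_\sigma\}$ with an $s$-bit preconditioner, there are matrices satisfying (2.1) for which, in every admissible norm,*

$$
\min_\sigma\operatorname{err}(\mathscr M_\sigma)\ge(qe^{-\delta})^{2k}.\tag{4.4}
$$

*The random problem has this property with probability at least $1-\exp(-c\delta^4p^2/\log\kappa)$.*

*Proof* We take $c=10^{-11}$, with no attempt at optimization. Put

$$
T_0=\frac{\delta^2p}{400000\log\kappa},\qquad j=\Big\lfloor\frac{T_0}{2k}\Big\rfloor,\qquad T=2kj .
$$

The conditions (4.3) imply

$$
T_0/2\le T\le T_0,\qquad \delta T/2\ge11\log\kappa,\qquad \delta^2p\ge8192.\tag{4.5}
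$$

Fix $\sigma$ and let $b=e_1$. Starting from $z_0=0$, form

$$
z_{l+1}=z_l+\mathscr M_\sigma(b-S_1z_l-S_2z_l),\qquad l=0,\ldots,j-1,
$$

with a fresh seed in each cycle. A zero residual receives the correction zero.

Between two cycles, compute $S_2z_l$ first and $S_1z_l$ second. The first product joins the last turn of the preceding cycle, and the second joins the first turn of the next cycle. The restarted method therefore has $T$ turns and $N\le2T$ solves. It satisfies (4.1) with $\delta/2$ in place of $\delta$. By Theorem 4.1, the event

$$
\|z_j-z_*\|<\kappa^{-10}(qe^{-\delta/2})^T\|z_*\|\tag{4.6}
$$

has probability at most $\exp(-\delta^2pT/4096)$.

Let $\mathscr E_\sigma$ be the set of pairs $(R_1,R_2)$ for which (4.6) has conditional probability at least $2^{-j}$ over the seeds. By Markov's inequality and (4.5),

$$
\mathbb P(\mathscr E_\sigma)\le2^je^{-\delta^2pT/4096}\le e^{-\delta^2pT/8192}\le\exp(-2c\delta^4p^2/\log\kappa).\tag{4.7}
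$$

Suppose that $\operatorname{err}(\mathscr M_\sigma)<(qe^{-\delta})^{2k}$ for a pair $(R_1,R_2)$ and some admissible norm. Choose $\varepsilon$ strictly between these two numbers. Conditionally on the earlier cycles, each cycle reduces $|z_l-z_*|$ by the factor $\varepsilon$ with probability at least $1/2$. So, with probability at least $2^{-j}$,

$$
\frac{\|z_j-z_*\|}{\|z_*\|}\le\kappa\,\varepsilon^j<\kappa\,(qe^{-\delta})^T\le\kappa^{-10}(qe^{-\delta/2})^T,
$$

where the last step uses (4.5). Thus the pair lies in $\mathscr E_\sigma$.

Consequently, (4.4) holds outside $\bigcup_\sigma\mathscr E_\sigma$. By (4.3) and (4.7), this union has probability at most $\exp(-c\delta^4p^2/\log\kappa)$. □

The same argument applies to a single linear system.

**Theorem 4.3** *Let $\kappa\ge2$, $0<\delta\le1$, and assume (4.3). Consider any $2^s$ possibly randomized Borel algorithms $\mathscr M_\sigma$ for $Sz=b$, each accessing $S$ only through $k$ adaptive matrix–vector products. Then there is a symmetric matrix $S$ with $2\kappa^{-1/2}I\preceq S\preceq2\kappa^{1/2}I$ such that*

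$$
\min_\sigma\operatorname{err}(\mathscr M_\sigma)\ge(qe^{-\delta})^{k+1}
$$

*in the Euclidean, energy and residual norms.*

*Proof* Take $S=S_1+S_2$ from the random problem. Restart each algorithm $j=\lfloor T_0/(k+1)\rfloor$ times. Including the residuals, this uses $(k+1)j-1$ products with $S$. Evaluate successive products with the block orders $(1,2),(2,1),(1,2),\ldots$. The result is an instance of Method 2.1 with $T=(k+1)j$ turns and fewer than $2T$ solves. The inequalities (4.5) still hold. The proof of Theorem 4.2 from (4.6) onward applies with $k+1$ in place of $2k$. □

On this class, Chebyshev semi-iteration with $k$ products has an error polynomial of degree $k+1$ and error at most $2q^{k+1}$ in all three norms. So the factor $q$ in Theorem 4.3 is optimal. Since $\log(1/q)\sim2/\sqrt\kappa$, the case $s=0$ already replaces the constant $\frac14$ of [6, Theorem 1.3] by the optimal constant $\frac12$, as $\kappa\to\infty$ and $\varepsilon\to0$ in sufficiently large dimension.

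**Corollary 4.1** *Fix $\kappa\ge2$ and use the norm with $X=I+S_2$. Let $E(p,k,s)$ be the infimum, over all $k$-sweep methods with an $s$-bit preconditioner, of the worst error on the class (2.1). If $1\le k=o(p)$ and $s=o(p^2)$, then*

$$
\lim_{p\to\infty}E(p,k,s)^{1/k}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .
$$

*Proof* By (2.4), $E\le q^{2k}$. For each fixed $\delta\in(0,1]$, the conditions (4.3) hold for large $p$, and then $E\ge(qe^{-\delta})^{2k}$. □

Theorem 4.2 also allows $\kappa$ to grow with $p$. Take $\delta=\kappa^{-1/2}$ and note that $\log(1/q)\le\frac52\kappa^{-1/2}$ for $\kappa\ge2$. If $p\ge c^{-1}\kappa^{3/2}\log^2\kappa$ and $s\le cp^2/(\kappa^2\log\kappa)$, then guaranteeing an error $\varepsilon$ requires at least

$$
\min\Big\{\frac{\sqrt\kappa}{7}\log\frac1\varepsilon,\ \frac{cp}{\kappa\log\kappa}\Big\}
$$

sweeps.

## 5 Sharpness of the restrictions

A restriction $k=O(p)$ is necessary, because $p$ sweeps suffice to determine $S$ column by column. The order $p^2$ of the storage bound is also optimal.

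**Theorem 5.1** *Fix $\kappa\ge2$ and $0<\rho<q^2$, and use any admissible norm. There are positive constants $c_1,c_2,c_3$, depending only on $\kappa$ and $\rho$, with the following property. For all large $p$ and all $1\le k\le c_1p$, the least $s$ for which a $k$-sweep method with an $s$-bit preconditioner has error at most $\rho^k$ throughout the class (2.1) satisfies*

$$
c_2p^2\le s\le c_3p^2 .
$$

*Proof* For the lower bound, apply Theorem 4.2 with $\delta\in(0,1]$ such that $(qe^{-\delta})^2>\rho$.

For the upper bound, take a maximal $2\rho\kappa^{-3/2}$-separated subset, in the spectral norm, of the symmetric matrices with spectrum in $[2\kappa^{-1/2},2\kappa^{1/2}]$. By comparing volumes, it has at most $(3\kappa^2/\rho)^{p(p+1)/2}$ elements. Store the index of an element $Q$ nearest to $S$. Then $\|I-Q^{-1}S\|\le\rho/\kappa$. The preconditioned Uzawa iteration

$$
z^{(l+1)}=z^{(l)}+Q^{-1}(b-S_1z^{(l)}-S_2z^{(l)}),\qquad z^{(0)}=0,
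$$

uses one sweep per step and contracts the error by $\rho$ in every admissible norm. □

It is also essential that storage is counted in bits. Exact real numbers can do more, even when they are used only in arithmetic operations and comparisons. The following construction adapts the idea of block Krylov projections [7].

**Theorem 5.2** *Let $S\in\mathbb R^{p\times p}$ be symmetric positive definite, $1\le k\le p$ and $h=\lceil p/k\rceil$. From $(h+1)p$ exactly stored real numbers depending only on $S$, one can compute $S^{-1}b$ for every $b$ in exact arithmetic with at most $3k$ products with $S$.*

*Proof* Store the $p$ eigenvalues. At most $k$ distinct eigenvalues have multiplicity greater than $h$. Let $\pi(t)=1-t\chi(t)$ be the product of the factors $1-t/\lambda$ over these eigenvalues. Then

$$
S^{-1}b=\chi(S)b+S^{-1}b',\qquad b'=\pi(S)b,
$$

and at most $k$ products give both $\chi(S)b$ and $b'$.

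The vector $b'$ lies in the span of the remaining eigenvectors. Order an orthonormal eigenbasis of this space by eigenvalue, and distribute it cyclically among $h$ groups. Each group has at most $k$ members, with distinct eigenvalues. Store the sum $g_l$ of each group.

The numbers $\langle g_l,S^ib'\rangle$, $0\le i<k$, determine all eigenvector coefficients of $b'$ through Vandermonde systems. Interpolation then gives polynomials $\chi_l$ of degree less than $k$ with $S^{-1}b'=\sum_l\chi_l(S)g_l$. Horner's rule with vector coefficients evaluates this sum. Each of these two stages uses $k-1$ products. □

For fixed $\kappa\ge2$ and $k$ up to a small multiple of $p$, Theorem 4.3 shows that these $O(p^2/k)$ numbers cannot in general be replaced by words of $o(k)$ bits without losing every fixed gain in the convergence factor.

## 6 Concluding remarks

For fixed $\kappa\ge2$, large $p$ and $o(p)$ sweeps, weighting and preconditioning matrices of subquadratic storage cannot improve on the worst-case factor of the Peaceman–Rachford method for the class (2.1). This remains true under adaptive weights, Krylov acceleration and randomization. A guarantee of faster convergence for the PAVMM method with such matrices must therefore use structure beyond the spectral bounds.

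The results have three limitations. First, the hard matrices are dense, and any matrix entries that a preconditioner reads directly count toward its storage. Nothing is asserted about sparse or otherwise structured classes. Second, the bounds concern the error during a number of sweeps proportional to $p$, rather than the spectral radius of a nonnormal iteration matrix. Third, the orders in $p$ are optimal, but the absolute constant is very small, and we do not claim that the dependence on $\delta$ and $\kappa$ in (4.3) is optimal.
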